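\documentclass{llncs}
\usepackage{amsmath,amsfonts}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\etal{{\em et al.}}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}
\pagestyle{headings}
\title{A Short Proof of the Graham--Robert--Verloop Uniqueness Results for Interacting TCP Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniqueness Results for Interacting TCP Flows}
\institute{}
\maketitle

\begin{abstract}
In the mean-field model of interacting TCP flows due to Graham and Robert, the equilibrium loads of the nodes solve a fixed point equation. Graham, Robert and Verloop proved that it has exactly one solution for a tree, a linear network and three kinds of rings, with separate hypotheses and arguments for each. Here existence is obtained by a truncation, and all the uniqueness statements by one summation identity. The loss rates are assumed to be continuous, non-decreasing and not identically zero, and the allocation matrix to have entries $0$ or $1$. Uniqueness is proved when the routes are single nodes or paths from the root of a tree, when they have at most two nodes, and when each loss rate depends only on the total load of its route. These cases contain the five networks above. An example shows that monotonicity alone is not sufficient.
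\end{abstract}

\section{Introduction}
A TCP connection raises its sending rate steadily until it detects a loss, and then cuts it by a fixed proportion. Losses are more frequent at heavily loaded nodes, so connections whose routes overlap influence one another. A basic question is whether these local rules determine the equilibrium of the network.

One approach is through optimization. If every connection reacts to the sum, along its route, of node prices common to all connections, then the equilibrium maximizes a strictly concave function and is therefore unique, see Kelly \etal~\cite{KMT}. This description may fail when connections perceive congestion in different ways, and Tang \etal~\cite{TWLC} show that several equilibria can then coexist.

Graham and Robert~\cite{GR} start instead from the random dynamics of the connections, each class having its own loss rate function. They show that, in the mean-field limit, the invariant distributions correspond to the solutions of a fixed point equation for the loads of the nodes, and they examine linear and ring examples.

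The closest earlier work is Graham, Robert and Verloop~\cite{GRV}. Its main result, Propositions~3--8 there, is that this equation has exactly one solution for five families of networks with non-decreasing loss rates, under further conditions in the case of rings. The tree is solved by recursive elimination from the leaves, and the linear network by reduction to a scalar equation. For the rings, inequalities are propagated from class to class, or implicit functions are constructed and shown to define a contraction by estimating their derivatives.

The present paper gives one short argument for all five families. Let $v$ be the difference of two solutions. We subtract the two systems of equations, multiply the equation of node $j$ by a number $y_j$, and add. Three choices of $y$ suffice: $v$ itself, the signs of $v$, and, on a tree, the first occurrence of each sign along each path from the root. No variable is eliminated and no function is inverted or differentiated. In particular, the smoothness assumptions of~\cite{GRV} are not needed.

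The first two multipliers are borrowed from other subjects. Testing against $v$ is the usual uniqueness argument for monotone operators, see Dafermos~\cite{Daf} for traffic networks. Testing against its sign is a standard device of $L^1$ theory, see Brezis and Strauss~\cite{BS}. What is added here is the multiplier for trees, and the observation that these three choices give all the uniqueness results of~\cite{GRV}.

Section~\ref{secModel} describes the model, states the theorem, and proves existence and the summation identity. Sections~\ref{secTree}, \ref{secLinear} and~\ref{secRing} treat trees, linear networks and rings. Section~\ref{secCompl}, which is not needed for the theorem, includes a counterexample to the conjecture of~\cite{GRV} that increasing loss rates give uniqueness in every network.

\section{The Fluid Model and its Equilibria}\label{secModel}

\subsection*{An isolated connection}
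The throughput $w$ of a connection grows at speed $a>0$ and jumps to $rw$ at rate $\beta w$, where $0<r<1$ and $\beta>0$. Its stationary mean is $\psi(r)\sqrt{a/\beta}$, with
\[
\psi(r)=\sqrt{\frac{2}{\pi}}\,\prod_{n\geq 1}\frac{1-r^{2n}}{1-r^{2n-1}},
\]
see Ott \etal~\cite{OKM} and Dumas \etal~\cite{DGR}.

\subsection*{Connections sharing a network}
There are $J$ nodes and $K$ classes of connections. Class $k$ contains a proportion $p_k$ of the connections, has parameters $a_k$ and $r_k$, and loads node $j$ with weight $A_{jk}\geq 0$. Its \emph{route} is the non-empty set $R_k=\{j:A_{jk}>0\}$. When the vector of loads is $u$, its parameter $\beta$ equals $\beta_k(u)$. The \emph{loss rate} $\beta_k:\R_+^J\to\R_+$ is assumed throughout to depend only on the loads in $R_k$ and to be non-decreasing, that is,
\begin{equation}\label{mono}
u_j\geq u'_j\ \text{ for all } j\in R_k\quad\Longrightarrow\quad \beta_k(u)\geq\beta_k(u').
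\end{equation}
In the mean-field limit, the load of node $j$ is $\sum_k A_{jk}p_k\E(W_k(t))$, where $W_k(t)$ is the throughput of a typical class $k$ connection.

\subsection*{The fixed point equation}
At equilibrium the loads are constant and each connection evolves as an isolated one. With $\alpha_k=p_k\psi(r_k)\sqrt{a_k}$, this leads to the following equation for $u\in\R_+^J$:
\begin{equation}\label{fp}
u_j=\sum_{k=1}^K A_{jk}\phi_k(u),\quad 1\leq j\leq J,\qquad\text{where }\ \phi_k(u)=\frac{\alpha_k}{\sqrt{\beta_k(u)}}.
\end{equation}
The correspondence between its solutions and the invariant distributions is a result of~\cite{GR}, recalled as Theorem~1 in~\cite{GRV}. It plays no part in the proofs below, which concern Equation~\eqref{fp} alone.

Classes with $\alpha_k=0$ carry no load and are discarded, and we set $\phi_k(u)=+\infty$ if $\beta_k(u)=0$. At a solution every $\phi_k(u)$ is finite. For $x\in\R^J$ and a set of nodes $R$, write $x(R)=\sum_{j\in R}x_j$.

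\begin{theorem}\label{main}
If the functions $\beta_k$ satisfy~\eqref{mono}, are continuous, and none is identically zero, then Equation~\eqref{fp} has a solution. If moreover $A_{jk}\in\{0,1\}$ for all $j$ and $k$, the solution is unique in each of the following cases.
\begin{itemize}
\item[(a)] The nodes form a rooted tree, and each route is either a path starting at the root or a single node.
\item[(b)] Each route has at most two nodes.
\item[(c)] For each $k$, $\beta_k(u)=b_k(u(R_k))$ for some non-decreasing function $b_k$.
\end{itemize}
\end{theorem}

In the numbering of the arXiv version of~\cite{GRV}, case~(a) contains Propositions~3 and~4, case~(b) contains Propositions~5, 6 and~7, and case~(c) contains Proposition~8. The condition $\beta_k\not\equiv0$ is necessary for a solution to exist. It follows from the hypotheses of Propositions~2, 5 and~8 of~\cite{GRV}, and is tacit in the others.

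\subsection{Existence of a Solution}
As in~\cite{GRV}, we use Brouwer's theorem: a continuous map from a cube $[0,M]^K$ to itself has a fixed point. A truncation replaces the construction of an invariant set by iteration.

\begin{proposition}\label{exist}
If the functions $\beta_k$ satisfy~\eqref{mono}, are continuous, and none is identically zero, then Equation~\eqref{fp} has a solution.
\end{proposition}
\begin{proof}
By~\eqref{mono} there is $c>0$ with $\beta_k(c,\ldots,c)>0$ for all $k$. Take $M$ such that $M>\phi_k(c,\ldots,c)$ and $A_{jk}M\geq c$ for all $k$ and all $j\in R_k$. By Brouwer's theorem, some $z\in[0,M]^K$ satisfies
\begin{equation}\label{trunc}
z_k=\min\bigl(M,\phi_k(Az)\bigr),\quad 1\leq k\leq K.
\end{equation}
If $z_k=M$, then $(Az)_j\geq c$ for $j\in R_k$, so $\phi_k(Az)\leq\phi_k(c,\ldots,c)<M$, contradicting~\eqref{trunc}. Hence $z_k=\phi_k(Az)$ for all $k$, and $u=Az$ solves~\eqref{fp}. \qed
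\end{proof}

\subsection{Comparison of Two Solutions}
From now on $A_{jk}\in\{0,1\}$, the vectors $u$ and $u'$ are solutions of~\eqref{fp}, and $v=u-u'$. We use the convention $\sgn 0=0$.

\begin{lemma}\label{key}
Let $y\in\R^J$. If
\begin{equation}\label{agree}
y(R_k)\bigl(\beta_k(u)-\beta_k(u')\bigr)\geq 0,\quad 1\leq k\leq K,
\end{equation}
then $\sum_j y_jv_j\leq0$. Condition~\eqref{agree} holds in particular if, for every route $R$,
\begin{equation}\label{sign}
y(R)>0\ \Rightarrow\ v\geq0\text{ on }R,\qquad\text{and}\qquad y(R)<0\ \Rightarrow\ v\leq0\text{ on }R.
\end{equation}
\end{lemma}
\begin{proof}
Equation~\eqref{fp} gives
\[
\sum_{j=1}^J y_jv_j=\sum_{k=1}^K y(R_k)\bigl(\phi_k(u)-\phi_k(u')\bigr).
\]
Since $\phi_k$ is a non-increasing function of $\beta_k$, no term on the right is positive under~\eqref{agree}. The last assertion follows from~\eqref{mono}. \qed
\end{proof}

\section{Tree topologies}\label{secTree}
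Here the nodes are the vertices of a finite rooted tree. The tree network of~\cite{GRV} has one class for each path starting at the root. We also allow classes that use a single node, which gives case~(a).

\begin{proposition}\label{tree}
If each route is a path starting at the root or a single node, then Equation~\eqref{fp} has at most one solution.
\end{proposition}
\begin{proof}
Put $y_j=\sgn v_j$ if no strict ancestor $i$ of $j$ has $\sgn v_i=\sgn v_j$, and $y_j=0$ otherwise. Along a path from the root, $y$ equals $+1$ at the first node where $v>0$, if there is one, $-1$ at the first node where $v<0$, if there is one, and $0$ elsewhere. So~\eqref{sign} holds for such a path. It also holds for a single node, because $y_j\in\{0,\sgn v_j\}$. By Lemma~\ref{key},
\[
\sum_{j:\,y_j\neq0}|v_j|\leq0.
\]
If $v\neq0$, a node of least depth with $v_j\neq0$ contributes a positive term to this sum. Hence $v=0$. \qed
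\end{proof}

\section{Linear topologies}\label{secLinear}
In the linear network, one class crosses all the nodes and each node has a local class of its own.

\begin{proposition}
If the routes are $\{1,\ldots,J\}$ and $\{1\},\ldots,\{J\}$, then Equation~\eqref{fp} has at most one solution.
\end{proposition}
\begin{proof}
Regard the line as a tree rooted at node $1$ and apply Proposition~\ref{tree}. \qed
\end{proof}

\section{Ring topologies}\label{secRing}
The three ring networks of~\cite{GRV} all contain the routes $\{j,j+1\}$, with indices modulo $J$. The cyclic structure turns out to be irrelevant to the proofs.

\subsection*{Routes with at most two nodes}
The first ring has no other route, and the second also has the routes $\{j\}$. Both fall under case~(b).

\begin{proposition}\label{two}
If each route has at most two nodes, then Equation~\eqref{fp} has at most one solution.
\end{proposition}
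\begin{proof}
Put $y_j=\sgn v_j$. A sum of at most two elements of $\{-1,0,1\}$ has no term $-1$ if it is positive, and no term $+1$ if it is negative. So~\eqref{sign} holds, and Lemma~\ref{key} gives $\sum_j|v_j|\leq0$. \qed
\end{proof}

\subsection*{Rings with a complete route}
The third ring has an additional class that uses every node. For this network, \cite{GRV} assumes that each loss rate depends only on the total load of its route. This is case~(c), in which the routes may be arbitrary.

\begin{proposition}\label{sum}
If $\beta_k(u)=b_k(u(R_k))$ with $b_k$ non-decreasing for every $k$, then Equation~\eqref{fp} has at most one solution.
\end{proposition}
\begin{proof}
Put $y=v$. Then $y(R_k)=u(R_k)-u'(R_k)$, so~\eqref{agree} holds because $b_k$ is non-decreasing. Lemma~\ref{key} gives $\sum_jv_j^2\leq0$. \qed
\end{proof}

Propositions~\ref{exist}, \ref{tree}, \ref{two} and~\ref{sum} prove Theorem~\ref{main}.

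\section{Complements}\label{secCompl}

\subsection*{A ring with several equilibria}
For a ring with a complete route, some condition beyond monotonicity is needed. The following example is modelled on the three-link examples of Tang \etal~\cite{TWLC}. Take $J=3$ and the routes $R_0=\{1,2,3\}$, $R_1=\{1,2\}$, $R_2=\{2,3\}$, $R_3=\{3,1\}$. Define $\beta_k=(\alpha_k/\phi_k)^2$, where
\begin{align*}
\phi_0(u)&=5\cdot2^{\,77-u_1-3u_2-u_3}, & \phi_1(u)&=3\cdot2^{\,44-2u_1-u_2},\\
\phi_2(u)&=3\cdot2^{\,44-u_2-2u_3}, & \phi_3(u)&=2^{\,14-(u_1+u_3)/2}.
\end{align*}
Each $\beta_k$ is positive, analytic and strictly increasing in every load of its route. The vector $(\phi_0,\phi_1,\phi_2,\phi_3)$ equals $(10,3,3,1)$ at $u=(14,16,14)$, and $(5,6,6,2)$ at $u=(13,17,13)$. Adding over the routes through each node shows that both points solve~\eqref{fp}. The general uniqueness conjecture of~\cite{GRV} is therefore false. The $\beta_k$ can also be made globally Lipschitz, by slowing their growth at large loads, without affecting these two solutions.

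\subsection*{Existence without Brouwer's theorem}
In cases~(a)--(c), the intermediate value theorem suffices to solve~\eqref{trunc}. The uniqueness proofs used only that $\phi_k$ is a non-increasing function of $\beta_k$, so they remain valid if it is replaced by $\min(M,\phi_k)$ or by a constant. Hence, for fixed $z_{m+1},\ldots,z_K\in[0,M]$, the first $m$ equations of~\eqref{trunc} have at most one solution $(z_1,\ldots,z_m)\in[0,M]^m$.

Suppose that they always have one, as is trivially the case for $m=0$. This solution is a continuous function of $(z_{m+1},\ldots,z_K)$, since it has a closed graph and takes values in a compact set. After it is substituted, and with $z_{m+2},\ldots,z_K$ fixed, the right-hand side of equation $m+1$ is a continuous function of $z_{m+1}$ from $[0,M]$ to itself, and so has a fixed point. Induction on $m$ gives a solution of~\eqref{trunc}.

\end{document}
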